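\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\calx{{\cal X}}
\def\calc{{\cal C}}
\def\cald{{\cal D}}
\def\calf{{\cal F}}
\def\calh{{\cal H}}
\def\reals{\mathbb{R}}
\def\I{\mathbb{I}}
\def\cube{\{-1,1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\E}{E}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact tradeoffs between model size and the cost of coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $K$ groups share one linear model or one decision tree, accuracy can be much worse than when each group has its own. We ask how much of this {\em cost of coupling} can be recovered by a shared model of arbitrary architecture and limited size. For linear separators on $d$ binary features, a model with $\lambda$ times as many bits as one separator has worst-case excess error at least $\frac12(1-\lambda/K)-o(1)$. Thus no form of parameter sharing improves on serving $\lambda$ groups perfectly and guessing for the rest. Decision trees obey the same law. For trees, and for separators with weights of up to $d$ bits, we attain the bound at every real $\lambda$ while treating all groups equally. Linear regression is different: $\frac12 d\log_2 d$ bits serve a group whatever its weights, but in the worst case a fraction of that allowance is worthless.

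The result for separators strengthens Zuev's count of threshold functions. It gives the exact limiting cost of coupling of threshold networks, and it shows that evaluating a halfspace with $d$-bit weights, with error $\epsilon$, has one-way communication complexity $(1-2\epsilon+o(1))d^2$.
\end{abstract}

\section{Introduction}

A predictor deployed on a diverse population must often serve groups for which the features mean different things. \citet{DIKL} proposed training one classifier per group, and defined the {\em cost of coupling} of a family of classifiers as the most accuracy that can be lost by using a single member for everyone. With two groups, they proved that it is at least $1/4$ for linear regression, linear separators and bounded-size decision trees.

A practitioner may reply that this is the fault of the architecture. The hard example for linear models is the parity of two bits, and one interaction feature repairs it. Decoupling multiplies the size of the model by the number of groups, and size is paid for in memory and in training data. Why not spend a smaller budget on selected interactions, on weights hashed into a common table \citep{Wei09}, or on a neural network?

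There is reason for optimism. Suppose that two groups each need an arbitrary lookup table, and we have room for only one. Storing the larger group's table and guessing for the other group has error $1/4$. Lossy compression does far better: error about $0.11$ is achievable under every distribution \citep{ANTV}. A linear separator looks much more compressible than a table. It takes about $d^2$ bits to write down, yet under any one known distribution $O(d)$ bits specify it to within one percent error.

This paper determines what the best model of a given size can do against each of the three families. The model is chosen first, and then it faces the worst distribution. For separators and trees the optimism is misplaced. With two groups and the budget of one classifier, the cost is $1/4$ for the best of all architectures, and it falls only linearly as the budget grows. For regression there is a large saving, obtained by storing the weights modulo a constant, but the optimal tradeoff is a staircase.

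The shape matters for fairness. A budget for separators or trees can be divided so that all groups receive the same guarantee. A budget for regression cannot: if it is too small for everyone, there is a distribution on which some group does no better than with a constant prediction.

\smallskip\noindent
{\bf Remark.} Like the cost of coupling itself, our results concern the worst case. They are also asymptotic in $d$, and the hard distributions for separators lie close to the decision boundary. They do not say that sharing is useless when groups are similar. One case is left incomplete. For separators with weights much longer than $d$ bits, our lower bound holds at every budget, but we match it only at whole multiples of the size of one separator.

\smallskip
In summary, we give: (a) lower bounds on the cost of coupling that hold for all architectures and have the right constants, (b) models that meet these bounds, (c) the corresponding tradeoffs for the worst-off group, and (d) consequences for feature maps, neural networks and communication complexity.

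\subsection{Related Work}

\citet{DIKL} compare a family with its own decoupling. They remark that a lower bound can also be proved for neural networks, without giving one. \citet{WHDC} bound the benefit of splitting a group-blind classifier on a given distribution. \citet{DPG} show that sharing saves description length for tasks with common structure, whereas our groups may be unrelated.

For one group and noiseless labels, the size that we study is the {\em representation dimension} of \citet{BKN} and \citet{BNS}. The closest earlier work is by \citet{FX}, who show that this dimension equals one-way communication complexity up to constant factors. They bound it below by the Littlestone dimension, through the augmented index problem. At error $\epsilon$ that route gives $1-H_2(\epsilon)$ bits per unit of dimension, where $H_2$ is binary entropy, and \citet{MT} show that separators have dimension at least $\binom d2$. For two groups and $d^2$ bits, these bounds give no constant cost. Even dimension $d^2$ would give only $0.11$. \citet{Zuev} proved that there are $2^{(1-o(1))d^2}$ separators, which settles the case of zero error. We know of no earlier determination of the constant at any error in $(0,1/2)$. For regression, \citet{SPG} study the quantization of norm-bounded weights, and \citet{DKS} bound the memory used during training. We allow unbounded weights and count only the bits of the final predictor.

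Several of our tools are borrowed. Revealing a target one symbol at a time is the augmented index argument \citep{MNSW}. Counting nearly orthogonal functions is standard in statistical query lower bounds \citep{BFJ}, including for functions of one hidden direction \citep{DKSt}. Pairwise independence of modular subset sums is used as in \citet{IN}. Our upper bound for separators adapts the simulation of large weights by small ones, using scales and random primes, of \citet{GHR} and \citet{Hof}.

\section{Preliminaries}

An {\em example} is a pair $(k,x)\in\calx=[K]\times\cube^d$, consisting of a group and a feature vector, and its {\em label} is $y\in\{0,1\}$. The loss is $\ell(y,z)=|y-z|$ for classification and $\ell(y,z)=(y-z)^2$ for regression. For a distribution $\cald$ on labeled examples, $\ell_\cald$ is expected loss and $\ell_{\cald k}$ is expected loss conditioned on group $k$ (zero if the group has probability zero).

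Let $\calc$ be a family of functions on $\cube^d$. Following \citet{DIKL}, its {\em decoupling} $\gamma(\calc)$ consists of the functions $(k,x)\mapsto c_k(x)$ with $c_1,\ldots,c_K\in\calc$. A {\em model} is any finite nonempty set $\calh$ of functions $\calx\to[0,1]$, and its {\em size} is $\log|\calh|$. Fractional outputs cover randomized classifiers, and clipping to $[0,1]$ never increases either loss. The cost of $\calh$ against $\calc$ is
$$\cost(\calh;\calc)=\sup_\cald\left[\min_{h\in\calh}\ell_\cald(h)-\inf_{c\in\gamma(\calc)}\ell_\cald(c)\right].$$
The original cost of coupling of $\calh$ is the same expression with a competitor that uses a separate member of $\calh$ on each group. It is at least $\cost(\calh;\calc)$ whenever the restriction of $\calh$ to each group contains $\calc$.

\smallskip\noindent
{\bf Notation}. Logarithms are binary, $\I$ denotes an indicator, $\sgn(0)=0$, and $\|\cdot\|$ is the Euclidean norm. Asymptotics are as $d\to\infty$. For $h:\cube^d\to[0,1]$ and a distribution $\mu$ on pairs $(x,y)$, the {\em advantage} of $h$ is $\adv(h;\mu)=\E_\mu[(2h(x)-1)(2y-1)]$. Its absolute loss is $\frac12(1-\adv)$, and its squared loss is at least $\frac14(1-2\adv)$. We use the Sauer--Shelah lemma in the form that a family of VC dimension $V$ on $N$ points has at most $(N+1)^V$ members.

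\section{Size and the cost of coupling}

We begin with the naive way to spend a budget.

\begin{lemma}\label{lem:naive}
Let $\calc$ be a family of binary classifiers and $\lambda\in\{0,\ldots,K\}$. Some model of size at most $\lambda\log|\calc|+2K$ has cost at most $\frac12(1-\lambda/K)$.
\end{lemma}
\begin{proof}
A member of the model selects $\lambda$ groups, a classifier in $\calc$ for each of them, and a constant label for each remaining group. Given $\cald$, select the $\lambda$ most probable groups and their best classifiers. The other groups have total probability at most $1-\lambda/K$, and on each the better constant has error at most $1/2$.
\end{proof}

\begin{definition}[Least cost]
Fix $K\geq1$ and $\lambda\in[0,K]$, and let $B=B(d)$. The {\em least cost at size $\lambda B$} is $\kappa$ if every sequence of models of size at most $(\lambda+o(1))B$ has cost at least $\kappa-o(1)$, and some such sequence has cost at most $\kappa+o(1)$.
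\end{definition}

\begin{theorem}\label{thm:main}
Fix $K\ge1$ and a real $\lambda\in[0,K]$.
\begin{enumerate}
\item {\bf Linear regression}: Let $\calc=\{w_0+w\cdot x\}$ with arbitrary real weights, and let $B=\frac12d\log d$. The least cost at size $\lambda B$ is $\frac14(1-\lfloor\lambda\rfloor/K)$.
\item {\bf Linear separators}: Let $\calc=\{\I[w_0+w\cdot x\ge0]\}$ with integers $|w_i|\le2^b$, where $b/\log d\to\infty$, and let $B=d\min(b,d)$. If $b\le(1+o(1))d$, the least cost at size $\lambda B$ is $\frac12(1-\lambda/K)$. For integer $\lambda$ the same holds with no upper limit on $b$, including $b=\infty$.
\item {\bf Bounded-size decision trees}: Let $\calc$ be the trees with at most $s$ leaves, where $s/d\to\infty$ and $\log s=o(d)$, and let $B=s\log d$. The least cost at size $\lambda B$ is $\frac12(1-\lambda/K)$.
\end{enumerate}
\end{theorem}

The Appendix contains this proof and all later ones. The case $b=\infty$ is the family of all linear separators. Writing features as $0/1$ changes $b$ by $O(\log d)$, which does not affect the statement. In parts 2 and 3 we have $\log|\calc|\le(1+o(1))B$, so the model of Lemma~\ref{lem:naive} is asymptotically optimal. In part 1 the unit is much smaller. The $d^2$ bits needed for one group's separator suffice for the regressions of $(2-o(1))d/\log d$ groups (Lemma~\ref{lem:upper}).

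\subsection{Discussion: who bears the cost?}

The model of Lemma~\ref{lem:naive} puts the entire cost on the smallest groups. To see whether this is necessary, define the {\em worst-group cost} of $\calh$ as
$$\sup_\cald\ \min_{h\in\calh}\ \max_k\left[\ell_{\cald k}(h)-\inf_{c\in\calc}\ell_{\cald k}(c)\right].$$

\begin{observation}\label{obs:worst}
For trees, and for separators with $b\le(1+o(1))d$, the least worst-group cost at size $\lambda B$ is also $\frac12(1-\lambda/K)$. For regression it is $1/4$ when $\lambda<K$, and $0$ when $\lambda=K$.
\end{observation}

In the first two cases, equal guarantees come at no charge. The optimal models are themselves decoupled: each group receives $1/K$ of the bits and shares nothing. For regression, equal division is the worst policy. If each group receives $0.99B$ private bits, then part 1 of Theorem~\ref{thm:main} with $K=1$ shows that every group can lose the full $1/4$.

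\section{Lower bounds for arbitrary models}

Since we assume nothing about the model, we must argue by counting. We index the targets by strings and attach a test distribution to each symbol. Any noticeable advantage on a test should nearly identify its symbol, once the earlier symbols are known.

\begin{lemma}\label{lem:count}
Let $A$ be a finite alphabet with $|A|\ge2$, let $\delta>0$, and let $U\subseteq A^T$ have $|U|\ge|A|^T/2$. For each $u\in U$, let $\mu_{u,1},\ldots,\mu_{u,T}$ be distributions labeled by a binary classifier $c_u\in\calc$. Suppose that for every $h:\cube^d\to[0,1]$, every $t$ and every prefix $\pi\in A^{t-1}$, the list
$$\Lambda(h,\pi)=\{u_t\mid u\in U,\ u_{<t}=\pi,\ \adv(h;\mu_{u,t})>\delta\}$$
has at most $M$ elements. Then for every $K$ and every model $\calh$, there is a distribution on which some member of $\gamma(\calc)$ has zero loss and every member of $\calh$ has absolute loss at least
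$$\frac12\left(1-\delta-\frac{\log(2M+2)}{\log|A|}-\frac{\log|\calh|}{KT\log|A|}\right).$$
\end{lemma}

For trees, the symbols are the variables queried at the nodes. For separators we must find symbols that account for nearly all $d^2$ bits. This leaves only $o(d)$ features for auxiliary purposes, although there are $\Theta(d)$ scales to test. We obtain the following bound, which is uniform in the number of groups.

\begin{theorem}\label{thm:sep}
Let $\calc$ be the separators with $b$-bit weights, where $b/\log d\to\infty$ and $b=\infty$ is allowed, and let $B=d\min(b,d)$. There is a sequence $\epsilon_d\to0$ such that, for every $K$ and every model $\calh$, there is a distribution on which some member of $\gamma(\calc)$ has zero loss and every member of $\calh$ has loss at least
$$\frac12\left(1-\frac{\log|\calh|}{KB}\right)-\epsilon_d.$$
\end{theorem}

The $t$th symbol consists of the $t$th digits of all the weights, in a large constant base. Its test uses only inputs on which the earlier digits contribute an integer. The same $O(\log d)$ auxiliary features cancel that integer at every scale. These inputs may be an exponentially small part of the cube, but their low-degree statistics are almost uniform.

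Formally, call a nonempty $S\subseteq\cube^n$ {\em balanced} if $|\E_{x\in S}\prod_{i\in I}x_i|\le2^{-n^{1/3}}$ whenever $1\le|I|\le\log n$. On a balanced set, one function can predict the labels close to the boundary for only a bounded number of substantially different directions.

\begin{lemma}\label{lem:slab}
Fix $\delta\in(0,1)$ and $Q\ge1$, and let $\Theta_n$ be the set of unit vectors in $[0,2Q/\sqrt n]^n$. There are $\tau>0$ and $N$ such that the following holds for all large $n$ and all balanced $S$. For each $\theta\in\Theta_n$, the slab $S(\theta)=\{x\in S\mid0<|\theta\cdot x|\le\tau\}$ is nonempty. For each $g:S\to[-1,1]$, the set
$$\left\{\theta\in\Theta_n\ \middle|\ \E_{x\in S(\theta)}[g(x)\sgn(\theta\cdot x)]>\delta\right\}$$
is a union of at most $N$ sets of diameter at most $1/Q$.
\end{lemma}

For regression, a single test nearly identifies the whole target. This is the source of the staircase.

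\begin{lemma}\label{lem:reg}
Fix $\delta\in(0,1/2)$, let $a=1/\log d$, and let $w\in[a,2a]^d$. Let $\mu_w$ be uniform on the pairs $(x,y)\in\cube^d\times\{0,1\}$ with $w\cdot x\in[y,y+\delta]$. For large $d$ such pairs exist. If $w$ is uniformly random, then
$$\Pr_w[\adv(h;\mu_w)>\delta]\le2^{-(\frac12-o(1))d\log d},$$
uniformly over $h:\cube^d\to[0,1]$.
\end{lemma}

\subsection{Feature maps, networks and communication}

Theorem~\ref{thm:sep} applies to models with real parameters, since it counts only distinct functions. It therefore also bounds the cost of coupling as originally defined.

\begin{corollary}\label{cor}
Fix $K\ge1$.
\begin{enumerate}
\item {\bf Feature maps}: A family of binary classifiers of VC dimension $V$ has cost at least $\frac12(1-\frac{V}{Kd})-o(1)$ against linear separators. If $\phi:\calx\to\reals^p$ is any feature map that includes the coordinates of $x$, then linear separators over $\phi$ have cost of coupling at least $\frac12(1-\frac p{Kd})-o(1)$.
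\item {\bf Neural networks}: Consider networks with one hidden layer of $m\geq 1$ threshold units and a threshold output, where $\log m=o(d)$ and every unit also receives the $K$ group indicators. Their cost of coupling is $\frac12(1-1/K)+o(1)$.
\item {\bf Communication}: Alice holds a separator $c$ with $b$-bit weights, where $b/\log d\to\infty$, and Bob holds $x$. She sends one message, and he must output $c(x)$ with error probability at most a fixed $\epsilon\in(0,1/2)$. With private or public coins, $(1-2\epsilon-o(1))d\min(b,d)$ bits are necessary. For $b\le d$, $(1-2\epsilon+o(1))bd$ bits suffice.
\end{enumerate}
\end{corollary}

\section{Models that meet the bounds}

Each of our constructions compresses one group's predictor at random, with a guarantee at every input. Such a guarantee holds under all distributions at once.

\begin{lemma}\label{lem:upper}
Let $\calc$ and $B$ be as in Theorem~\ref{thm:main}.
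\begin{enumerate}
\item For regression there is a family $\calf$ with $\log|\calf|\le(1+o(1))B$ such that each $c\in\calc$ has a random $f\in\calf$ with $\E(f(x)-y)^2\le(c(x)-y)^2+O(1/\log d)$ for all $x,y$.
\item Fix $\beta\in[0,1]$. For trees, and for separators with $b\le(1+o(1))d$, there is a family $\calf$ of binary classifiers with $\log|\calf|\le(\beta+o(1))B$ such that each $c\in\calc$ has a random $f\in\calf$ with $\Pr[f(x)\ne c(x)]\le\frac12(1-\beta)+O(1/d)$ for all $x$.
\end{enumerate}
\end{lemma}

A regressor is stored modulo 4. Wrapping around does no harm, because it happens only where the regressor already has loss at least 1. A tree is pruned to a random run of its leaves. For a separator, keeping the leading digits would always fail on inputs near the boundary. We instead keep a random window of scales, using Algorithm~\ref{alg}. The result is correct when the margin falls in the window, and elsewhere it almost always is correct or abstains.

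\begin{algorithm}[h]
\caption{Compressing $v(x)=v_0+\sum_iv_ix_i$ for the inputs with $2^j\le|v(x)|<2^{j+l}$. An output of $0$ is an abstention.}\label{alg}
\begin{algorithmic}[1]
\Procedure{Window}{$v,j,l$}
\State $D\gets d+1$,\quad $R\gets5D2^l$,\quad $P\gets Rd^3$
\State $z_i\gets$ an integer nearest to $4D2^{-j}v_i$, for $i=0,\ldots,d$
\State $p\gets$ a uniformly random prime in $[P,2P]$\Comment{Store only $l$, $p$ and each $z_i\bmod p$}
\State let $r(x)$ be the residue of $z_0+\sum_iz_ix_i$ modulo $p$ in $(-p/2,p/2)$
\State \textbf{return} $e(x)=\sgn(r(x))\,\I[D\le|r(x)|\le R]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Conclusions}

For linear separators and decision trees, the cost of coupling cannot be designed away. In the worst case it is determined by the size of the model, and sharing parameters among groups gains nothing. For linear regression, a nonlinear encoding makes each group cheap to serve, but each group must be paid for in full.

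It remains open whether separators with unrestricted weights can be split into fractions as in Lemma~\ref{lem:upper}. For them, at non-integer $\lambda$, we place the cost only between $\frac12(1-\lambda/K)$ and $\frac12(1-\lfloor\lambda\rfloor/K)$.

\appendix
\section{Proofs}

We twice use the following form of Bessel's inequality.

\begin{lemma}\label{lem:bessel}
Let $g,\varphi_1,\ldots,\varphi_N$ lie in a real or complex inner product space, with $\langle g,g\rangle\le1$ and $\langle\varphi_i,\varphi_i\rangle\le V$. If $|\langle g,\varphi_i\rangle|\ge\alpha>0$ for all $i$, and $|\langle\varphi_i,\varphi_j\rangle|\le\alpha^2/2$ for all $i\ne j$, then $N\le2V/\alpha^2$.
\end{lemma}
\begin{proof}
Multiply each $\varphi_i$ by a unit scalar so that $\langle g,\varphi_i\rangle\ge\alpha$. Cauchy--Schwarz applied to $g$ and $\sum_i\varphi_i$ gives $N^2\alpha^2\le NV+N^2\alpha^2/2$.
\end{proof}

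\begin{proof}[Proof of Lemma \ref{lem:count}]
Draw $u^1,\ldots,u^K$ independently and uniformly from $A^T$. For $h\in\calh$, let $N(h)$ count the pairs $(k,t)$ with $u^k_t\in\Lambda(h(k,\cdot),u^k_{<t})$. Reveal the symbols in order. Given the past, each lies in its list with probability at most $M/|A|$, so
$$\E|A|^{N(h)}\le(M+1)^{KT}.$$
All $K$ strings lie in $U$ with probability at least $2^{-K}$. Hence there are $u^1,\ldots,u^K\in U$ with
$$\sum_{h\in\calh}|A|^{N(h)}\le2^K|\calh|(M+1)^{KT}\le|\calh|(2M+2)^{KT}.$$
For these strings, every $h$ satisfies $N(h)\log|A|\le\log|\calh|+KT\log(2M+2)$.

Let $\cald$ choose $k$ and $t$ uniformly and draw an example of group $k$ from $\mu_{u^k,t}$. The decoupled classifier $(c_{u^1},\ldots,c_{u^K})$ has zero loss. A member $h$ has advantage at most 1 on the $N(h)$ counted pairs and at most $\delta$ on the rest. Its loss is therefore at least $\frac12(1-\delta-N(h)/(KT))$.
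\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slab}]
Let $G,G'$ be jointly Gaussian standard variables with correlation $\rho$. Put
$$p=\Pr[|G|\le\tau],\qquad\psi(t)=\frac1p\sgn(t)\,\I[|t|\le\tau],\qquad\Gamma(\rho)=\E[\psi(G)\psi(G')].$$
For $0\le\rho\le1-1/(8Q^2)$, the densities of $(G,G')$ have a common Lipschitz constant $L$. Since $\int\psi=0$, we may subtract from the density its value at the origin, which gives $|\Gamma(\rho)|\le(2\tau/p)^2L\sqrt2\,\tau$. As $\tau\to0$ we have $2\tau/p\to\sqrt{2\pi}$. Fix $\tau$ so small that $|\Gamma(\rho)|\le\delta^2/16$ throughout this range of $\rho$.

Write $\varphi_\theta(x)=\psi(\theta\cdot x)$. We claim that, uniformly over balanced $S$ and $\theta,\theta'\in\Theta_n$,
\begin{equation}\label{eq:clt}
\E_{S}|\varphi_\theta|=1+o(1),\qquad\E_{S}[\varphi_\theta\varphi_{\theta'}]=\Gamma(\theta\cdot\theta')+o(1).
\end{equation}
By compactness it suffices to prove this along sequences of $(S,\theta,\theta')$ with $n\to\infty$ and $\theta\cdot\theta'\to\rho$. For $x$ uniform on the whole cube, $(\theta\cdot x,\theta'\cdot x)$ converges in distribution to $(G,G')$ by the central limit theorem, since the entries of $\theta,\theta'$ tend to zero uniformly. All moments converge too, since Khintchine's inequality bounds the moments of every order.

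For fixed $i,j$, the polynomial $(\theta\cdot x)^i(\theta'\cdot x)^j$ has degree at most $i+j$, and the absolute values of its coefficients sum to at most $n^{(i+j)/2}$. Because $S$ is balanced, its means over $S$ and over the cube differ by $o(1)$. By the method of moments, $(\theta\cdot x,\theta'\cdot x)$ converges to $(G,G')$ for $x$ uniform on $S$ as well. The function $\psi$ is bounded with three discontinuities, and $G,G'$ have no atoms. So the two expectations in (\ref{eq:clt}) tend to $1$ and $\Gamma(\rho)$. For the same reason $\Gamma$ is continuous, and the claim follows.

For large $n$ we thus have $\E_S|\varphi_\theta|\in[1/2,2]$. In particular $S(\theta)$ is nonempty, and $\E_S\varphi_\theta^2\le2/p$. Every $\theta$ in the set of the lemma satisfies $\E_S[g\varphi_\theta]\ge\delta/2$. If $\|\theta-\theta'\|\ge1/(2Q)$, then $0\le\theta\cdot\theta'\le1-1/(8Q^2)$, and so $|\E_S[\varphi_\theta\varphi_{\theta'}]|\le\delta^2/8$. By Lemma~\ref{lem:bessel}, a maximal $1/(2Q)$-separated subset has at most $N=16/(p\delta^2)$ points. The balls of radius $1/(2Q)$ around them cover the set.
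\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Fix $\delta\in(0,1)$ and an odd prime $Q$ with $\log Q\ge6/\delta$.

{\em Targets.} Let $a=\lceil\log d\rceil+1$ and $n=d-a$. The last $a$ features encode the integer
$$j=-n+\sum_{i=0}^{a-1}2^{i}\,\frac{1+x_{n+1+i}}2,$$
which can take every value in $\{-n,\ldots,n\}$. We write an input as $(x,j)$ with $x\in\cube^n$. Let $A=\{0,\ldots,Q-1\}^n$, and let $T$ be the largest integer with $4dQ^T\le2^b$ and $Q^T\le2^{n-\sqrt n}$. Then $T\le n$ and
$$T\log|A|=nT\log Q=(1-o(1))B.$$
For $u\in A^T$, put
$$w=\sum_{t=1}^TQ^{-t}u_t\in[0,1)^n,\qquad c_u(x,j)=\I[w\cdot x-j\ge0].$$
After multiplication by $2Q^T$, all coefficients are integers of absolute value at most $4dQ^T$. Hence $c_u\in\calc$.

For each $t$, split the weights as $w=w_{<t}+Q^{-t}v_t$, where $w_{<t}=\sum_{i<t}Q^{-i}u_i$. Then $v_t\in[0,Q)^n$, and $u_t$ is the coordinatewise floor of $v_t$. Define
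$$S_t=\{x\in\cube^n\mid w_{<t}\cdot x\in\mathbb Z\}.$$
For $x\in S_t$, the pair $(x,w_{<t}\cdot x)$ is a valid input, and its label is $\I[v_t\cdot x\ge0]$. Both $S_t$ and this embedding depend only on $u_{<t}$.

{\em Good strings.} Let $U$ consist of the $u$ such that, for every $t$, the set $S_t$ is balanced and $\|u_t\|\ge\sqrt n/2$. We show that a uniform $u$ lies in $U$ with probability $1-o(1)$. The norm condition fails with probability at most $Te^{-\Omega(n)}$, since each digit is nonzero with probability at least $2/3$.

For balance, fix $t$ and let $q=Q^{t-1}$. The vector $z=qw_{<t}$ is uniform modulo $q$, and $x\in S_t$ exactly when $z\cdot x\equiv0\pmod q$. This event has probability $1/q$. If $x'\ne\pm x$, the matrix with rows $x,x'$ has a $2\times2$ minor equal to $\pm2$, which is a unit modulo $q$. So the events for $x$ and $x'$ are independent.

Let $m=2^n/q\ge2^{\sqrt n}$ and $Y_I=\sum_{x\in S_t}\prod_{i\in I}x_i$. The mean of $Y_I$ is $m$ for $I=\emptyset$ and $0$ otherwise, and its variance is at most $2m$. By Chebyshev's inequality, it deviates from its mean by more than $m^{3/4}$ with probability at most $2m^{-1/2}$. There are at most $T(n+1)^{\log n}$ pairs $(t,I)$ with $|I|\le\log n$, so with probability $1-o(1)$ none of them deviates. Then for large $n$ we have $Y_\emptyset>0$, and $|Y_I|/Y_\emptyset\le2m^{-1/4}\le2^{-n^{1/3}}$ for each such nonempty $I$.

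{\em Tests and lists.} Take $\tau,N$ from Lemma~\ref{lem:slab}. For $u\in U$ we have $\|v_t\|\ge\|u_t\|\ge\sqrt n/2$, so $\theta=v_t/\|v_t\|$ lies in $\Theta_n$. Let $\mu_{u,t}$ draw $x$ uniformly from $S_t(\theta)$ and output $(x,w_{<t}\cdot x)$, labeled by $c_u$.

Fix $h$ and a prefix $\pi\in A^{t-1}$ of some string in $U$. These determine a balanced set $S_t$ and a function $g(x)=2h(x,w_{<t}\cdot x)-1$ on it. Every $u\in U$ extending $\pi$ satisfies
$$\adv(h;\mu_{u,t})=\E_{x\in S_t(\theta)}[g(x)\sgn(\theta\cdot x)].$$
By Lemma~\ref{lem:slab}, the extensions with advantage above $\delta$ fall into at most $N$ classes, within which the directions $\theta$ differ by at most $1/Q$. Since $\|v_t\|<Q\sqrt n$, we can split each class into $Q$ parts within which the norms differ by at most $\sqrt n$. Two extensions $u,u'$ in one part satisfy
$$\|v_t-v_t'\|\le\|v_t\|\,\|\theta-\theta'\|+\bigl|\|v_t\|-\|v_t'\|\bigr|\le2\sqrt n.$$
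Taking floors gives $\|u_t-u_t'\|\le3\sqrt n$, and hence $\|u_t-u_t'\|_1\le3n$. At most $2^n\binom{4n}n\le32^n$ integer vectors have $\ell_1$ norm at most $3n$. Thus every list has at most $M=NQ\,32^n$ elements, and for large $d$,
$$\frac{\log(2M+2)}{\log|A|}\le\frac6{\log Q}\le\delta.$$

Lemma~\ref{lem:count} now gives loss at least $\frac12\bigl(1-2\delta-(1+o(1))\frac{\log|\calh|}{KB}\bigr)$. Neither the $o(1)$ nor the required size of $d$ depends on $K$ or $\calh$. We may assume $\log|\calh|\le KB$, as the theorem is otherwise trivial. Letting $\delta$ tend to zero sufficiently slowly completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Let $\sigma=\|w\|\in[a\sqrt d,2a\sqrt d]$, let $x$ be uniform on the cube, and let $G$ be standard Gaussian. By the Berry--Esseen theorem, the probabilities that $w\cdot x$ and $\sigma G$ lie in any given half-line differ by at most $\sum_iw_i^3/\sigma^3\le2a/\sigma$. So for any fixed integrable function $F$ of bounded variation, $\E F(w\cdot x)=\E F(\sigma G)+O(a/\sigma)$. Since $a\to0$ and $\sigma\to\infty$, we get, uniformly in $w$,
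\begin{equation}\label{eq:local}
\sqrt{2\pi}\,\sigma\E F(w\cdot x)=\int F+o(1).
\end{equation}
Let $\psi(t)=\bigl(\I[1\le t\le1+\delta]-\I[0\le t\le\delta]\bigr)/(2\delta)$ and $g=2h-1$. Taking $F=|\psi|$ shows that $\mu_w$ is defined, and that
$$\adv(h;\mu_w)=\frac{\E[g(x)\psi(w\cdot x)]}{\E|\psi(w\cdot x)|}=(1+o(1))\sqrt{2\pi}\,\sigma\E[g(x)\psi(w\cdot x)].$$

We next remove the lowest and highest frequencies of $\psi$. Let $\eta$ be a Schwartz function whose Fourier transform has compact support and equals 1 near zero, and let $\eta_r(t)=\eta(t/r)/r$. As $r\to0$, we have $\psi*\eta_r\to\psi$ in $L_1$. Also $\psi*\eta_{1/r}\to0$ in $L_1$, because $\int\psi=0$. Fix $r$ so that $\psi_1=\psi*\eta_r-\psi*\eta_{1/r}$ satisfies $\int|\psi-\psi_1|\le\delta/2$. Then $\psi_1$ is a Schwartz function whose Fourier transform is supported on $\xi_0\le|\xi|\le\xi_1$, for positive constants $\xi_0,\xi_1$ depending only on $\delta$.

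Suppose that $\adv(h;\mu_w)>\delta$ and $d$ is large. Applying (\ref{eq:local}) to $|\psi-\psi_1|$ gives
$$\sqrt{2\pi}\,\sigma\,\bigl|\E[g(x)\psi_1(w\cdot x)]\bigr|\ge\delta/4.$$
By Fourier inversion, some $\xi$ in the above range has $|\E[g(x)e^{i\xi w\cdot x}]|\ge\Omega(1/\sigma)\ge2/d$. Since $|w\cdot x|\le d$, moving $\xi$ by at most $d^{-2}$ changes this expectation by at most $1/d$. Therefore
\begin{equation}\label{eq:freq}
\bigl|\E[g(x)e^{i\xi w\cdot x}]\bigr|\ge1/d
\end{equation}
for some $\xi$ in a fixed grid of $O(d^2)$ points in that range.

Fix such a $\xi$. If $w,w'\in[a,2a]^d$ and $\|w-w'\|\ge\log d$, then
$$\bigl|\E e^{i\xi(w-w')\cdot x}\bigr|=\prod_j\cos\bigl(\xi(w_j-w_j')\bigr)\le e^{-\xi_0^2\log^2d/2}\le\frac1{2d^2}.$$
Here we used $\xi_1a\le\pi/2$ and the bound $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. By Lemma~\ref{lem:bessel}, the $w$ satisfying (\ref{eq:freq}) are covered by $2d^2$ balls of radius $\log d$. Each ball has volume at most $(\sqrt{2\pi e/d}\,\log d)^d$, and the box has volume $(\log d)^{-d}$. Summing over the grid, the probability is at most
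$$O(d^4)\left(\sqrt{2\pi e/d}\,\log^2d\right)^d=2^{-(\frac12-o(1))d\log d}.$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
{\em Regression.} Let $q=\lceil\sqrt d\log d\rceil$. Round each coefficient of $c$, independently and without bias, to an adjacent multiple of $1/q$. The rounded function is $c+e$, where $\E|e(x)|\le\sqrt{d+1}/(2q)=O(1/\log d)$. Define $f(x)$ by reducing $c(x)+e(x)$ modulo 4 into $[-3/2,5/2)$ and clipping the result to $[0,1]$. The features are integers, so $f$ depends only on the rounded coefficients modulo 4. There are at most $(4q)^{d+1}=2^{(1+o(1))B}$ possibilities.

It remains to check that $(f(x)-y)^2\le(c(x)-y)^2+2|e(x)|$. If $c(x)\notin[-1,2]$ or $|e(x)|\ge1/2$, the right side is at least 1. Otherwise there is no wrapping, and $|f(x)-\clip(c(x))|\le|e(x)|$. The inequality follows because squared loss is 2-Lipschitz on $[0,1]$ and clipping does not increase it.

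{\em Separators.} Put $v(x)=2w_0+1+2w\cdot x$. Then $c(x)=\I[v(x)>0]$ and $1\le|v(x)|<2^J$, for an integer $J=b+O(\log d)=O(d)$ independent of $c$. Call $\lfloor\log|v(x)|\rfloor$ the {\em scale} of $x$.

Consider $e=\textsc{Window}(v,j,l)$, where $0\le j<j+l\le J$. The integer $z(x)=z_0+\sum_iz_ix_i$ is within $D/2$ of $4D2^{-j}v(x)$. So it has the sign of $v(x)$ whenever $|z(x)|\ge D$. If $|z(x)|\le R$, then $r(x)=z(x)$, and $e$ is correct or abstains. If the scale of $x$ lies in $[j,j+l)$, then $D\le|z(x)|\le R$, and $e$ is correct.

If $|z(x)|>R$, then $e$ abstains unless $p$ divides $z(x)-i$ for some integer $|i|\le R$. These are $2R+1$ nonzero integers of absolute value $2^{O(d)}$, so they have $O(Rd)$ prime factors in total. The interval $[P,2P]$ contains $\Omega(P/\log P)=\Omega(Rd^2)$ primes. Thus, at every $x$, the function $e$ has the wrong sign with probability $O(1/d)$. Storing it takes $(d+2)(l+O(\log d))$ bits.

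Now choose a uniformly random cyclic interval of $\lceil\beta J\rceil$ of the $J$ scales. It is a union of at most two windows. Let $e_1,e_2$ be their functions, using the zero function for a missing window. With an independent fair sign $\zeta$, output
$$f(x)=\I[e_1(x)+e_2(x)+\zeta/2>0].$$
This takes $(d+2)(\beta J+O(\log d))=(\beta+o(1))B$ bits. Outside an event of probability $O(1/d)$, an error at $x$ requires both that its scale is uncovered and that $\zeta$ has the wrong sign. This has probability at most $\frac12(1-\beta)$.

{\em Trees.} Counting shapes, variables and labels, there are at most $(8d)^s$ trees with at most $s$ leaves. Let $c$ have $s'\le s$ leaves and, without loss of generality, depth at most $d$. Order its leaves from left to right, and select a uniformly random cyclic run of $\lceil\beta s'\rceil$ of them. Replace each maximal subtree containing no selected leaf by one leaf with a fair random label. The error probability at each $x$ is at most $\frac12(1-\beta)$.

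If the run is empty, one leaf remains. Otherwise the parent of a replaced subtree has both selected and unselected leaves below it, so it is an ancestor of one of the two ends of the run. There are at most $2d$ such nodes, each with one replaced child. The new tree therefore has at most $\lceil\beta s\rceil+2d$ leaves, and it takes $(\beta+o(1))s\log d$ bits.
\end{proof}

We can now assemble the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\em Upper bounds.} For trees, and for separators with $b\le(1+o(1))d$, take $\calh=\gamma(\calf)$ with $\calf$ from Lemma~\ref{lem:upper} and $\beta=\lambda/K$. Its size is at most $(\lambda+o(1))B$. Given $\cald$ and a group, apply the lemma to that group's best classifier and average over its examples. Some $f\in\calf$ then has excess loss at most $\frac12(1-\beta)+o(1)$ on that group. These choices can be made separately for all groups.

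For separators and integer $\lambda$, use Lemma~\ref{lem:naive}. Counting weights gives $|\calc|\le(2^{b+1}+1)^{d+1}$, and the Sauer--Shelah lemma gives $|\calc|\le(2^d+1)^{d+1}$. Hence $\log|\calc|\le(1+o(1))B$.

For regression, a member of the model selects $\lfloor\lambda\rfloor$ groups, uses a function from $\calf$ on each, and predicts $1/2$ elsewhere. Select the most probable groups. By averaging as above, they can be given excess loss $o(1)$, and the others have loss $1/4$.

{\em Lower bound for separators.} This is Theorem~\ref{thm:sep}.

{\em Lower bound for regression.} Fix $\delta\in(0,1/2)$, and draw $w^1,\ldots,w^K$ independently as in Lemma~\ref{lem:reg}. The probability that some $h\in\calh$ has $\adv(h(k,\cdot);\mu_{w^k})>\delta$ for more than $\lfloor\lambda\rfloor$ groups is at most
$$2^{(\lambda+o(1))B}\cdot2^K\cdot2^{-(\lfloor\lambda\rfloor+1)(1-o(1))B}=o(1).$$
Fix weights for which this does not happen. Let the groups be equally likely, with group $k$ distributed as $\mu_{w^k}$. The regressor $w^k\cdot x$ has loss at most $\delta^2$ on group $k$. Every $h\in\calh$ has loss at least $\frac14(1-2\delta)$ on at least $K-\lfloor\lambda\rfloor$ groups. Let $\delta\to0$.

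{\em Lower bound for trees.} Fix an integer $L\ge2$ and $\delta\in(0,1)$. Let $R=\lfloor s/(L+1)\rfloor$ and $a=\lceil\log s\rceil=o(d)$. Fix a tree with $R$ reachable leaves that queries only the first $a$ features. From the other features form $L$ disjoint blocks of size $m=\lfloor(d-a)/L\rfloor$, and write $x_{i,j}$ for feature $j$ of block $i$.

We use Lemma~\ref{lem:count} with $A=[m]$, $T=RL$ and $U=A^T$, indexing positions by pairs $(r,i)\in[R]\times[L]$. At leaf $r$, the target $c_u$ outputs 1 exactly when $x_{i,u_{r,i}}=1$ for all $i$. This is a tree with $R(L+1)\le s$ leaves. The test for $(r,i)$ sets the first $a$ features to a fixed assignment reaching leaf $r$, and sets $x_{i',u_{r,i'}}=1$ for all $i'\ne i$. The remaining features are uniform.

Let $g_r$ be the restriction of $2h-1$ to the assignment for leaf $r$. The advantage of $h$ on this test is
$$\E_x\Bigl[g_r(x)\,x_{i,u_{r,i}}\prod_{i'\ne i}\bigl(1+x_{i',u_{r,i'}}\bigr)\Bigr],$$
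with $x$ uniform. This is a sum of $2^{L-1}$ Fourier coefficients of $g_r$, each indexed by a set whose only variable in block $i$ is $x_{i,u_{r,i}}$. If it exceeds $\delta$, one of the coefficients exceeds $\delta2^{-L}$. By Parseval's identity there are at most $4^L/\delta^2$ such coefficients, so we may take $M=4^L/\delta^2$.

Finally, $T\log|A|=(\frac L{L+1}-o(1))B$. Lemma~\ref{lem:count} gives cost at least $\frac12\bigl(1-\delta-\frac{L+1}L\cdot\frac\lambda K\bigr)-o(1)$. Let $L\to\infty$ and $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:worst}]
The worst-group cost is at least the cost. The models $\gamma(\calf)$ in the preceding proof meet their bound on all groups simultaneously. This settles trees, separators, and regression at $\lambda=K$. For regression with $\lambda<K$, the distribution constructed above leaves every $h$ with excess loss at least $\frac14(1-2\delta)-\delta^2$ on some group, while the constant $1/2$ always has loss $1/4$.
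\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For part 1, the Sauer--Shelah lemma gives $\log|\calh|\le V\log(K2^d+1)=(1+o(1))Vd$. Apply Theorem~\ref{thm:sep} with $b=\infty$. Separators over $\phi$ have $V\le p+1$, and on each group they include all linear separators of $x$.

For part 2, each hidden unit computes one of at most $(K2^d+1)^{d+K+1}$ functions on $\calx$. Given the hidden units, the output computes one of at most $(K2^d+1)^{m+K+1}$. So the family has size at most $(1+o(1))md^2$.

Use $\lceil\log m\rceil$ features as an address in $[m]$, leaving $d'=(1-o(1))d$ others. For any separators $c_1,\ldots,c_m$ on those $d'$ features, the condition ``the address is $i$ and $c_i=1$'' is a threshold function. Taking the OR of these $m$ conditions, a network can apply $c_i$ at address $i$. Decoupled networks can therefore use an arbitrary separator for each of the $Km$ pairs of a group and an address. Apply Theorem~\ref{thm:sep} in dimension $d'$, treating these pairs as the groups. The cost of coupling is at least
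$$\frac12\left(1-\frac{(1+o(1))md^2}{Km\,d'^2}\right)-o(1)=\frac12\left(1-\frac1K\right)-o(1).$$
Conversely, take the best network for the most probable group. Large output weights on the other groups' indicators make it predict the better constant on each of those groups. This costs at most $\frac12(1-1/K)$.

For part 3, consider a private-coin protocol with messages of at most $m$ bits. Each message defines a function into $[0,1]$, namely the probability that Bob outputs 1. These functions form a model of size at most $m+1$. By averaging over Alice's coins, on any distribution labeled by a separator in $\calc$, one of them has loss at most $\epsilon$. Theorem~\ref{thm:sep} with $K=1$ gives $m\ge(1-2\epsilon-o(1))B$.

By the theorem of \citet{New}, public coins on $n$-bit inputs can be replaced by private coins at the price of $\delta$ more error and $O(\log n+\log(1/\delta))$ more bits from Alice. Here $n=O(d^2)$, so the same lower bound holds with public coins. For the upper bound, Alice samples and sends the classifier $f$ of Lemma~\ref{lem:upper}, with $\beta$ larger than, and arbitrarily close to, $1-2\epsilon$.
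\end{proof}

\end{document}
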